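# Sticky Stragglers: A Sharp Memory Threshold for the Noise Floor of Approximate Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

ErasureHead runs distributed gradient descent with an approximate gradient code. On Polyak-Łojasiewicz (PL) functions it converges linearly down to a noise floor of order $1/n$, where $n$ is the number of workers. That guarantee assumes a fresh random set of stragglers in every iteration. We determine how long slow workers may stay slow before the floor is lost. Suppose each worker keeps its runtime for $\tau$ iterations on average, and write $\tau=u\log_\Lambda n/\log\log n$, where $\Lambda$ is the factor by which a typical step can expand distances. The worst-case floor is $\Theta(1/n)$ for $u<1/2$, is $n^{-2(1-u)+o(1)}$ for $1/2\le u\le1$, and is $n^{-o(1)}$ for $u\ge1$. Below the threshold $u=1/2$, the step-size need not be reduced. Above it, we construct a smooth PL objective with condition number $O(\log n)$ on which the iterates memorize the stragglers and stall for $e^{\sqrt n}$ iterations.

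## 1 Introduction

Synchronous distributed training advances at the pace of its slowest workers. Gradient codes [2] replicate data so that the full gradient can be recovered without these *stragglers*. Approximate gradient codes [3, 4] need far less replication, at the price of a small error in each gradient.

Wang, Charles and Papailiopoulos [1] turned this idea into a training method, ErasureHead. Each of $n$ workers computes $c$ gradients, and the master waits for a $\delta$ fraction of the workers. For a $\beta$-smooth, $\mu$-PL objective whose component gradients are bounded by $\sigma$, they show that the expected suboptimality satisfies

$$\Delta_T\le\Big(1-\frac{(1-e^{-c\delta})\mu}{\beta}\Big)^T\Delta_0+\frac{2ce^{-c\delta}\sigma^2}{\mu n}.$$

The factor $1/n$ is what makes constant redundancy useful at scale. A constant fraction of the data is erased in every iteration, but the resulting errors cancel because the erased set is independent of the current iterate.

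In real clusters, a slow machine tends to stay slow for some time, and Markov models have been fitted to this behavior [5, 6]. The current iterate has then been shaped by nearly the same erasures that are about to occur. Each erased set is still uniformly random, but the errors need not cancel. We therefore ask how much memory the stragglers can have before ErasureHead loses its $1/n$ noise floor.

### 1.1 Our Contributions

We let each worker redraw its runtime with probability $1/\tau$ per iteration, so that $\tau=1$ is the model of [1]. We assume that the components are smooth and that their gradients lie within $\sigma$ of the full gradient. For a step-size $\gamma\le1/\beta$, define

$$p=(1-\delta)^c,\qquad \Lambda=1+(1-p)\gamma\beta,\qquad \tau^*=\frac{\log_\Lambda n}{\log\log n}.\tag{1}$$

For $\tau=u\tau^*$ we obtain the following, stated formally in Theorem 3.

| Memory | Worst-case noise floor, in units of $\sigma^2/\mu$ |
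|---|---|
| $u<1/2$ | $\Theta(1/n)$ |
| $1/2\le u\le1$ | $n^{-2(1-u)+o(1)}$ |
| $u\ge1$ | $n^{-o(1)}$ |

**Upper bounds.** For $u<1/2$, ErasureHead keeps a floor of order $ce^{-c\delta}\sigma^2/(\mu n)$ at the full step-size $1/\beta$, even though the memory grows with $n$ (Theorem 1). If $\beta/\mu\ge2\log n$, the linear rate is also kept, up to a factor $\delta/2$.

**Lower bounds.** For $u>1/2$, we construct an objective that repeatedly records the erased set, amplifies the record, and uses it to bias later updates (Theorem 2). This matches the location of the threshold, including its leading constant, and the exponent beyond it. Since $\delta\le1-p\le1$, no fixed amount of redundancy changes the order of the threshold.

Informally, the influence of one group of workers on the iterate starts at $1/n$ and grows by at most $\Lambda$ per step. Groups that keep their runtimes for much longer than $\tau\log\tau$ steps are too rare to sustain a bias. The relevant bias is thus $\Lambda^{\tau\log\tau}/n=n^{u-1+o(1)}$, which overtakes the sampling error $n^{-1/2}$ at $u=1/2$.

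### 1.2 Related Work

The convergence analyses for random stragglers in [1, 7, 8] assume independence across iterations. Dependent stragglers are examined by simulation in [7]. Glasgow and Wootters [8] also treat adversarial stragglers, where the floor is set by the worst-case decoding error. Krishnan et al. [6] design codes for bursty stragglers that recover gradients exactly, after a delay.

The closest convergence results concern SGD with Markovian noise. Under the assumptions we use, Even [9] proves a PL bound whose linear phase is slowed by the mixing time. He removes this slowdown when every component is strongly convex. Kar et al. [10] and Sarkar et al. [11] analyze PL objectives with decaying step-sizes, and [11] obtains the optimal dependence on the mixing time for that setting. Huynh et al. [12] allow step-size $1/\beta$ for nonconvex federated learning with Markovian data. Their noise term is multiplied by a density ratio of the joint chain, which is at least exponential in $n$ for $n$ independent workers with any fixed memory $\tau>1$. To our knowledge, no earlier result gives a $1/n$ floor for PL objectives at step-size $1/\beta$ with growing memory, or identifies where such a floor fails.

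Our upper bound uses algorithmic stability [13]. Lemma 2 is a version of known second-moment arguments [14, 15], and the one-step expansion bound is as in [16]. Stability was applied to reused minibatches in the convex case in [17].

Our lower bound borrows the idea of writing a sample into the iterate from work on overfitting [18, 19]. It also uses the product feature map of [20], and its cycle of measurement and feedback is modeled on Szilard's engine [21]. The additional difficulty here is that the sample keeps changing. It must be relearned at the fastest rate that smoothness permits, inside a globally PL function.

## 2 Problem Setup

We minimize $f=\frac1n\sum_{l=1}^nf_l$ over $\mathbb R^d$ using $n$ workers. The integer $c\ge1$ and the fraction $\delta\in(0,1)$ are fixed, and $m=n/c$ and $\delta n$ are integers. Asymptotic notation refers to $n\to\infty$, and its constants may depend on parameters declared fixed.

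The fractional repetition code splits the functions into $m$ blocks of size $c$ and gives each block to its own group of $c$ workers. Let $F_i$ be the average of the functions in block $i$. Let $S_t\subseteq[m]$ be the set of blocks held by at least one of the $\delta n$ fastest workers in iteration $t$. From a fixed point $x_0$, ErasureHead computes

$$x_{t+1}=x_t-\gamma g_t,\qquad g_t=\frac1m\sum_{i\in S_t}\nabla F_i(x_t).\tag{2}$$

The bound quoted from [1] corresponds to $\gamma=1/\beta$ in (2). We write $\Delta_t=\mathbb E[f(x_t)-f^*]$ and $a_t=|S_t|/m$. Note that $a_t\ge\delta$ always holds.

**Definition.** An instance is *$(\beta,\mu,\sigma)$-admissible*, where $\beta\ge\mu>0$, if each $\nabla f_l$ is $\beta$-Lipschitz, $f$ attains its minimum $f^*$, and for all $x$ and $l$,

$$\tfrac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*),\qquad \|\nabla f_l(x)-\nabla f(x)\|\le\sigma.$$

**Remark 1.** Compared with [1], we add smoothness of the components and relax bounded gradients to bounded dissimilarity. The relaxation is needed for the global problem to be nontrivial. If $\|\nabla f\|\le\sigma$ everywhere, the PL condition bounds $f-f^*$. But an ascent step with step-size $1/\beta$ multiplies $f-f^*$ by at least $1+\mu/\beta$, so $f$ would be constant.

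**Definition.** The stragglers have *memory* $\tau\ge1$ if runtimes evolve as follows. In iteration $0$, each worker draws a runtime from a common continuous law, such as the shifted exponential law used in [1]. In each later iteration, it draws a new runtime with probability $1/\tau$ and otherwise keeps the old one. All these choices are independent.

Only ranks matter, so we take the runtimes to be uniform on $[0,1]$. Let $\tilde S_t$ be the set of blocks that have a worker with runtime at most $\delta$. Blocks belong to $\tilde S_t$ independently, each with probability $1-p$.

**Lemma 1.** *For large $n$ and all $t,k\ge0$:*

1. $\mathbb E|S_t\triangle\tilde S_t|^2\le9pm$.
2. *With probability $1-O(e^{-n^{3/5}})$, we have $a_t=1-p+O(n^{-1/5})$. This also holds conditionally on the redraw times.*
3. *With probability $1-O(e^{-n^{3/5}})$,*
$$\frac{|S_t\cap S_{t+k}|}{m}-a_ta_{t+k}=\Theta\big((1-1/\tau)^k\big)+O(n^{-1/5}).$$

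*Proof.* Both $S_t$ and $\tilde S_t$ consist of the blocks whose fastest worker meets some threshold. They are therefore nested, and $|S_t\triangle\tilde S_t|=\big||S_t|-|\tilde S_t|\big|$. A block is missing from $S_t$ with probability

$$p'=\prod_{l=0}^{c-1}\frac{n-\delta n-l}{n-l}\in[p-O(1/n),\,p].$$

The factors decrease in $l$, so two given blocks are both missing with probability at most $p'^2$. Hence $|S_t|$ and $|\tilde S_t|$ each have variance at most $pm$, and their means differ by $O(1)$. This proves part 1.

Next, $|S_t\triangle\tilde S_t|$ is at most the deviation from $\delta n$ of the number of runtimes below $\delta$. That number, $|\tilde S_t|$ and $|\tilde S_t\cap\tilde S_{t+k}|$ are each sums of at most $n$ independent indicators. By Hoeffding's inequality, each is within $n^{4/5}$ of its mean with the stated probability. Conditioning on the redraw times does not change the law of a single iteration, so part 2 follows.

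For part 3, put $\theta=(1-1/\tau)^k$. The covariance of the indicators of $i\in\tilde S_t$ and $i\in\tilde S_{t+k}$ is $p\big((1-\delta+\delta\theta)^c-p\big)=\Theta(\theta)$. ∎

## 3 Convergence Analysis

We first bound the gradient error by the sensitivity of the iterate to a single block. We then bound that sensitivity by the recent motion of the iterates, and absorb the result into the descent inequality.

Let $D_i=\nabla F_i-\nabla f$. Then $\sum_iD_i=0$, $\|D_i\|\le\sigma$, and $D_i$ is $2\beta$-Lipschitz. We have

$$g_t=a_t\nabla f(x_t)+\eta_t,\qquad \eta_t=\frac1m\sum_{i\in S_t}D_i(x_t).$$

Put $G_t=\mathbb E\|\nabla f(x_t)\|^2$ and $R_t=\mathbb E\|\eta_t\|^2$. Since $\gamma\beta a_t\le1$, smoothness gives

$$f(x_{t+1})\le f(x_t)-\gamma\langle\nabla f(x_t),g_t\rangle+\frac{\gamma\|g_t\|^2}{2a_t}=f(x_t)-\frac{\gamma a_t}2\|\nabla f(x_t)\|^2+\frac{\gamma\|\eta_t\|^2}{2a_t}.$$

Therefore

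$$\Delta_{t+1}\le\Delta_t-\frac{\gamma\delta}2G_t+\frac\gamma{2\delta}R_t.\tag{3}$$

**Lemma 2.** *Let $X$ be a function of independent variables $W_1,\dots,W_m$ and of further independent randomness. Let $X^{(i)}$ be the result of replacing $W_i$ by an independent copy, and set*

$$d_i=2\big\|\min\{\sigma,\beta\|X-X^{(i)}\|\}\big\|_{L^2},\qquad \bar d=\frac1m\sum_id_i.$$

*If each $\zeta_i\in[-1,1]$ is a function of $W_i$ with mean zero and variance at most $p$, then*

$$\Big\|\frac1m\sum_i\zeta_iD_i(X)\Big\|_{L^2}\le\sigma\sqrt{p/m}+2\bar d.$$

*Proof.* Let $\mathbb E_i$ denote expectation over $W_i$, and let $U_i=\mathbb E_iD_i(X)$. Jensen's inequality gives $\|D_i(X)-U_i\|_{L^2}\le d_i$ and $\|U_i-\mathbb E_jU_i\|_{L^2}\le d_j$. Replacing each $D_i(X)$ by $U_i$ thus changes the norm by at most $\bar d$.

For $i\ne j$, we have

$$\mathbb E\big[\zeta_i\zeta_j\langle U_i,U_j\rangle\big]=\mathbb E\big[\zeta_i\zeta_j\langle U_i-\mathbb E_jU_i,\;U_j-\mathbb E_iU_j\rangle\big]\le d_id_j.$$

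The equality holds because, in each added term, one of $\zeta_i,\zeta_j$ is independent of all the other factors. Each diagonal term is at most $p\sigma^2$. Hence $\|\frac1m\sum_i\zeta_iU_i\|_{L^2}^2\le p\sigma^2/m+\bar d^{\,2}$, and the lemma follows. ∎

For the rest of this section, fix $0<u<v<1$, and suppose that $1/n\le\gamma\beta\le1$ and $\tau\le u\tau^*$. Define

$$\alpha=\frac1{\log_\Lambda n},\qquad \omega_k=\alpha(1-\alpha)^{k-1},\qquad M_t=\sum_{k=1}^t\omega_k(G_{t-k}+R_{t-k}),$$

and let $\nu=\sigma^2\big(p/m+n^{-2(1-v)}\big)$. Note that $\alpha=\Theta(\gamma\beta/\log n)$ and $\alpha\tau\le u/\log\log n$.

**Lemma 3.** *For large $n$, we have $R_t\le33\nu+o(1)M_t$, uniformly over $t$, $\gamma$, $\tau$ and admissible instances.*

*Proof.* Condition on the redraw times, and write $\|\cdot\|_*$ for the conditional $L^2$ norm. Let $W_i$ consist of the runtimes of block $i$'s workers in iteration $t$. The $W_i$ are independent of one another and of all other draws. Replacing $W_i$ by an independent copy, in every iteration in which those draws are in force, gives a second run $(x_k')$ with the same conditional law.

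Take $X=x_t$ and $\zeta_i=\mathbf 1\{i\in\tilde S_t\}-(1-p)$. Since $\sum_iD_i=0$, the vector $\eta_t$ differs from $\frac1m\sum_i\zeta_iD_i(x_t)$ by at most $\sigma|S_t\triangle\tilde S_t|/m$. Lemma 1 and a conditional application of Lemma 2 give $\sqrt{R_t}\le4\sigma\sqrt{p/m}+2(\mathbb E\bar d^{\,2})^{1/2}$. Thus

$$R_t\le32p\sigma^2/m+8\,\mathbb E\bar d^{\,2},\tag{4}$$

where $\bar d$ depends on the redraw times.

Define the *age* $A_i\le t$ as the least nonnegative integer such that all of $W_i$ was drawn in iterations $t-A_i,\dots,t$. The two runs agree up to and including $x_{t-A_i}$. The ages are independent, and $\mathbb P(A_i>s)\le ce^{-s/\tau}$ for all $s\ge0$.

Set $u_1=(u+v)/2$ and $s_0=u_1/\alpha$, and let

$$b_k=\|\nabla f(x_{t-k})\|_*+\|\eta_{t-k}\|_*,\qquad L=\sum_{k=1}^t\omega_kb_k.$$

By Jensen's inequality, $\mathbb EL^2\le2M_t$.

*Young blocks, $A_i\le s_0$.* Changing $c$ runtimes changes the set of fastest workers by at most $c$ swaps. The received sets of the two runs therefore differ in at most $2c$ blocks per iteration, and

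$$\|x_{k+1}-x'_{k+1}\|\le\Big(1+\gamma\beta\big(a_k+\tfrac{2c}m\big)\Big)\|x_k-x_k'\|+\frac{2c\gamma}m\big(\|\nabla f(x_k)\|+\sigma\big).$$

By Lemma 1, outside an event of conditional probability $O(s_0e^{-n^{3/5}})$, the product of the last $A_i$ expansion factors is at most

$$\Lambda^{s_0}\exp\big(O(\gamma\beta s_0n^{-1/5})\big)\le2n^{u_1}.$$

On the exceptional event we use the cap $\sigma$ in the definition of $d_i$. Its contribution is negligible because $s_0=O(n\log n)$. For $k\le s_0$ we have $\gamma\beta=O(\omega_k\log n)$. Unrolling the recursion gives

$$d_i\le O(n^{u_1-1}\log n)(L+\sigma).\tag{5}$$

*Old blocks, $A_i>s_0$.* Compare both runs with their common point $x_{t-A_i}$. They have the same conditional law, and $\|g_{t-k}\|_*\le b_k$. Hence

$$d_i\le4\gamma\beta\sum_{k\le A_i}b_k\le O(\log n)\,e^{2\alpha A_i}L.\tag{6}$$

Let $\Xi=\frac1m\sum_i\mathbf 1\{A_i>s_0\}e^{2\alpha A_i}$. For large $n$ we have $8\alpha\le1/(2\tau)$, and integrating the tail bound gives

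$$\mathbb E\big[\mathbf 1\{A_i>s_0\}e^{8\alpha A_i}\big]\le2ce^{8}e^{-s_0/\tau}=O\big((\log n)^{-u_1/u}\big)=o(1/\log n).$$

This bounds both the mean and the fourth moment of each summand of $\Xi$. By the fourth-moment inequality for independent sums, $\Xi\le\mathbb E\Xi+(\log n)^{-2}=o(1/\log n)$ except with probability $O(n^{-2}\log^8n)$.

When this bound on $\Xi$ holds, (5) and (6) give $\bar d\le o(n^{v-1})\sigma+o(1)L$. Otherwise $\bar d\le2\sigma$. Therefore $\mathbb E\bar d^{\,2}\le o(\nu)+o(1)M_t$, and (4) completes the proof. ∎

**Theorem 1.** *Fix $0<u<v<1$. For all large $n$, if $1/n\le\gamma\beta\le1$ and $\tau\le u\tau^*$, then every admissible instance satisfies, for all $T\ge0$,*

$$\Delta_T\le(1-\lambda)^T\Delta_0+\frac{50\sigma^2}{\delta^2\mu}\Big(\frac{cp}n+n^{-2(1-v)}\Big),\qquad \lambda=\frac12\min\Big\{\delta\gamma\mu,\frac1{\log_\Lambda n}\Big\}.$$

*Proof.* Take $n$ large enough that $R_t\le33\nu+\delta^2M_t/200$. We have $M_0=0$ and $M_{t+1}=(1-\alpha)M_t+\alpha(G_t+R_t)$. Let $\Psi_t=\Delta_t+\frac{\gamma\delta}{4\alpha}M_t$. By (3) and the PL inequality $G_t\ge2\mu\Delta_t$,

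$$\begin{aligned}\Psi_{t+1}&\le\Psi_t-\frac{\gamma\delta}4(G_t+M_t)+\frac{3\gamma}{4\delta}R_t\\&\le\Psi_t-\frac{\gamma\delta\mu}2\Delta_t-\frac{\gamma\delta}8M_t+\frac{25\gamma\nu}\delta\\&\le(1-\lambda)\Psi_t+\frac{25\gamma\nu}\delta.\end{aligned}$$

Hence $\Psi_t\le(1-\lambda)^t\Delta_0+25\gamma\nu/(\delta\lambda)$. If $\lambda=\delta\gamma\mu/2$, this is the claim.

Otherwise $\lambda=\alpha/2$, and the same bound yields

$$M_t\le\frac{8\lambda}{\gamma\delta}(1-\lambda)^t\Delta_0+\frac{200\nu}{\delta^2}.$$

Substituting this into the bound on $R_t$ and then into (3), we get

$$\Delta_{t+1}\le(1-\delta\gamma\mu)\Delta_t+\lambda(1-\lambda)^t\Delta_0+\frac{17\gamma\nu}\delta.$$

Since $\delta\gamma\mu\ge2\lambda$, induction gives $\Delta_t\le(1-\lambda)^t\Delta_0+17\nu/(\delta^2\mu)$. ∎

If $u<1/2$, we may take $v<1/2$. Since $p\le e^{-c\delta}$, the floor is then at most $51ce^{-c\delta}\sigma^2/(\delta^2\mu n)$ for large $n$. For any memory $\tau\le n$, the same floor is obtained with the step-size

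$$\gamma=\frac1\beta\min\Big\{1,\frac{\log n}{3\tau\log\log n}\Big\}.$$

## 4 Worst-Case Analysis

We now show that the threshold and the exponent in Theorem 1 cannot be improved. Fix $\gamma\beta\in(0,1]$ and $1/2<v<\min\{u,1\}$, and suppose that $u\tau^*\le\tau\le e^{\sqrt{\log n}}$. Multiplying all functions by $\gamma$, we may assume that $\gamma=1$.

### 4.1 Construction

The objective runs in cycles of $N$ iterations, timed by a clock coordinate $w$. In cycle $j$, it writes the set $S_{jN}$ into a register $y_j$ and stretches that register. The stragglers are still weakly correlated with the recorded set, so the erasures push the register further outward. This recharges a potential that drives the clock through another cycle.

Fix $\ell\in(0,\Lambda-1)$ and $\kappa\in(0,1)$ such that $v/\log(1+\ell)<(1-\kappa)u/\log\Lambda$. Let $\epsilon\in(0,1/2)$ be a small constant, chosen in Lemma 4. Set

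$$h=n^{-v},\qquad N=\lceil\tau\log\tau\rceil,\qquad I=\Big\lceil\frac{v\log n}{\log(1+\ell)}\Big\rceil,\qquad J=\lceil e^{\sqrt n}\rceil.$$

Since $\tau\log\tau\ge(u-o(1))\log_\Lambda n$, for large $n$ we have

$$I+2\le(1-\kappa)\tau\log\tau,\qquad I+2+\tau\le N.\tag{7}$$

The variable $x$ consists of two scalars $s,w$, a sensor $z\in\mathbb R^m$, and, for each $0\le j\le J$, a copy $z_j\in\mathbb R^m$ and a register $y_j\in(\mathbb R^2)^{\otimes m}$. We index the standard basis $e_S$ of a register by the sets $S\subseteq[m]$, with the factor $(0,1)$ in the positions belonging to $S$. Initially $s=N$ and all other coordinates are zero.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In any dimension, let $\chi(y)=\psi(3-\|y\|)$. Define

$$Q(z)=\bigotimes_{i=1}^m\big(\cos\vartheta(z^i),\,\sin\vartheta(z^i)\big),\qquad \vartheta(r)=\frac\pi2\psi(3r-1),$$

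where $z^i$ is the $i$-th coordinate of $z$. Then $Q(z)=e_S$ whenever $\|z-\mathbf 1_S\|_\infty\le1/3$.

**Program.** For $t=jN+k$ with $0\le j\le J$ and $0\le k<N$, let

$$V_t=\begin{cases}-\epsilon\,\chi(z)\chi(z_j)\langle z,z_j\rangle,&k=0,\\[4pt]-\epsilon^3h\,\chi(y_j/h)\Big\langle y_j,\;Q\Big(\dfrac{z-(\epsilon^{-1}-1)z_j}h+(1-p)\mathbf 1\Big)\Big\rangle,&k=1,\\[8pt]-\ell\displaystyle\int_0^{\|y_j\|}\max\{0,\min(r,2\epsilon-r)\}\,dr,&2\le k\le I+1,\\[6pt]0,&\text{otherwise.}\end{cases}$$

The three nonzero cases copy the sensor, encode a received set, and stretch the register. The clock selects among them through

$$P=\frac\epsilon2\chi(z)\|z\|^2+\sum_t\chi\big(10(w-t)\big)\Big(\frac\epsilon2(w-t)^2+V_t\Big).$$

**Battery.** Let $q_j=\psi(2\|y_j\|/N-1)$ for $0\le j\le J$. Set $q_j=1$ for $j<0$ and $q_j=0$ for $j>J$. Define

$$B=-2w+2N\sum_{j\in\mathbb Z}\Big[\psi\big(\tfrac wN-j+2\big)q_j+\psi\big(\tfrac wN-j-2\big)(1-q_j)-\mathbf 1\{j<0\}\Big].$$

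**Block-dependent term.** Let

$$H_i=-(1-p)mh\Big\langle z,e_i-\frac{\mathbf 1}m\Big\rangle-\tau N\sum_{j=0}^J\chi\big(\tfrac wN-j\big)\frac{\sum_S\big(\mathbf 1\{i\in S\}-|S|/m\big)\langle y_j,e_S\rangle^2}{N^2+\|y_j\|^2}.$$

Every function in block $i$ is taken equal to $F_i$, where

$$(1-p)F_i=\frac{(s+w)^2}{2N}+\psi\Big(\frac{4(s+w)}N-1\Big)(7N+P+B)+H_i.\tag{8}$$

Since $\sum_iH_i=0$, the terms $H_i$ do not appear in $f$.

**Lemma 4.** *For a sufficiently small constant $\epsilon$ and large $n$, this instance is admissible with $\mu=1/(450N)$ and $\sigma=\Theta(n^{1-v})$. Moreover, $f^*=0$ and $\Delta_0=\Theta(N)$.*

*Proof.* Call a smooth map *tame* if it and its first two derivatives are bounded by absolute constants, independently of the dimension. The maps $\chi(y)$, $\chi(y)y$, $\chi(y)\|y\|^2$ and $\psi(2\|y\|-1)$ are tame. So is $\langle y,Ky\rangle/(1+\|y\|^2)$ when $\|K\|\le1$.

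To see that $Q$ is tame, let $Q_i$ and $Q_{il}$ be obtained from $Q$ by rotating the indicated factors through a right angle. The vectors $Q$, $Q_i$ and $Q_{il}$ for $i<l$ are orthonormal. Write $\vartheta_i'=\vartheta'(z^i)$ and $\vartheta_i''=\vartheta''(z^i)$. The first two derivatives of $Q$ along a unit vector $b$ are

$$\sum_ib_i\vartheta_i'Q_i\qquad\text{and}\qquad\sum_ib_i^2\big(\vartheta_i''Q_i-\vartheta_i'^2Q\big)+2\sum_{i<l}b_ib_l\vartheta_i'\vartheta_l'Q_{il},$$

and both have bounded norm.

*The program.* The copying potential is $\epsilon$ times a tame function. The encoding potential is $\epsilon^3h^2$ times a tame function, composed with an affine map whose linear part has norm $O(1/(\epsilon h))$. The stretching potential has value and gradient $O(\epsilon)$, and its gradient is $\ell$-Lipschitz. The gates $\chi(10(w-t))$ have disjoint supports. Thus $P$ and $\nabla P$ are $O(\epsilon)$, and $\nabla P$ is $(\ell+C\epsilon)$-Lipschitz for an absolute constant $C$. We choose $\epsilon$ so that $\ell+C\epsilon<\Lambda-1$.

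*The battery.* The first two terms in the $j$-th bracket sum to a number in $[0,1]$. That number is $1$ if $j\le w/N-3$ and $0$ if $j\ge w/N+2$. So the sum over $j$ is locally finite and lies within $3$ of $w/N$, which gives $|B|\le6N$. Near any point only $O(1)$ brackets vary, and each is a tame function of $x/N$. Hence $\nabla B=O(1)$, and $\nabla B$ is $O(1/N)$-Lipschitz.

*The block-dependent term.* The linear part of $H_i$ has gradient $O(n^{1-v})$. The rest is locally $\tau N$ times a sum of $O(1)$ tame functions of $x/N$. Its gradient is therefore $O(\tau)$ and is $O(1/\log\tau)$-Lipschitz. This justifies the value of $\sigma$.

Put $U=7N+P+B$, so that $0\le U\le14N$ and $\nabla U=O(1)$. The cutoff multiplying $U$ in (8) adds only $O(1/N)$ to the Lipschitz constant of the gradient. Altogether, $(1-p)\nabla F_i$ has Lipschitz constant at most $\ell+C\epsilon+o(1)\le\Lambda-1=(1-p)\beta$.

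*The PL condition.* We have $f\ge0$, with equality when $s+w=0$. The derivative of the cutoff is nonnegative and vanishes unless $s+w>0$. Since $U\ge0$ does not depend on $s$,

$$(1-p)|\partial_sf|\ge|s+w|/N.$$

The cutoff itself is at most $16(s+w)^2/N^2$, so $(1-p)f\le225(s+w)^2/N$. Together these give $\frac12\|\nabla f\|^2\ge f/(450N)$. Finally, $N/2\le(1-p)f(x_0)\le15N$. ∎

### 4.2 Results

**Lemma 5.** *For large $n$, with probability at least $1-e^{-\sqrt n}$, the following holds for all $t\le J$:*

$$|w(t)-t|\le\frac1{10},\qquad |s(t)+t-N|\le\frac{\epsilon N}{20}.\tag{9}$$

*Proof.* Define

$$\xi_t=\frac{a_t}{1-p},\qquad \rho_{j,t}=\frac{|S_{jN}\cap S_t|/m-a_{jN}a_t}{1-p}.$$

In the update (2), each term on the right of (8) that is common to all blocks acts with step-size $\xi_t$.

For $k\le3N$ we have $(1-1/\tau)^k=\Theta(e^{-k/\tau})=\Omega(\tau^{-3})$, which is much larger than $n^{-1/5}$. By Lemma 1 and a union bound, with the stated probability, all $t\le J$ satisfy

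$$\xi_t=1+O(n^{-1/5}),\qquad \rho_{j,t}=\Theta\big(e^{-(t-jN)/\tau}\big)\quad\text{whenever }0\le t-jN\le3N.\tag{10}$$

We work on this event and argue by induction. The bounds (9) hold at time $0$. Suppose they hold up to some time $t_0<J$. At each time $t\le t_0$ we have $s+w>N/2$, so the cutoff in (8) equals one near $x_t$. Also, the gate of $V_t$ equals one near $x_t$ and all other gates vanish. Steps 1–3 describe the remaining coordinates up to time $t_0$, and Step 4 advances (9).

*Step 1: the sensor.* Before its copying step, $z_j$ is zero. Before its encoding step, $y_j$ is zero, because $B$ and $H_i$ have zero $y_j$-gradient at $y_j=0$. Consequently $\nabla_zV_t(x_t)=0$. As long as $\|z\|<2$,

$$z(t+1)=(1-\epsilon\xi_t)z(t)+h(\mathbf 1_{S_t}-a_t\mathbf 1).$$

This recursion preserves the bound $\|z\|_\infty\le2h/\epsilon$. Since $v>1/2$, that bound gives $\|z\|=o(1)$, so the recursion remains valid.

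*Step 2: encoding.* Let $t=jN$. The copying step sets $z_j(t+1)=\epsilon\xi_tz(t)$. At time $t+1$, the argument of $Q$ is therefore

$$\mathbf 1_{S_t}+(1-\xi_t)z(t)/h+(1-p-a_t)\mathbf 1,$$

which is within $o(1)$ of $\mathbf 1_{S_t}$ in every coordinate. Hence $y_j(t+2)=\xi_{t+1}\epsilon^3h\,e_{S_{jN}}$.

*Step 3: growth of the register.* From time $jN+2$ on, every active term involving $y_j$ is radial, or is a diagonal quadratic form times a radial function. So $y_j(t)=r(t)e_{S_{jN}}$, where

$$r(t+1)-r(t)=(\text{stretch})+\chi\big(\tfrac wN-j\big)\,\rho_{j,t}\,\frac{2\tau N^3r}{(N^2+r^2)^2}-\xi_t\,\partial_rB.\tag{11}$$

The stretch term is nonnegative. It equals $\xi_t\ell r$ during the $I$ stretching steps whenever $r\le\epsilon$. The second term is nonnegative by (10). The last term is $O(r/N)$, and it vanishes unless $N/2<r<N$.

Suppose that $t-jN\le I+2+\tau$. By (7) and (10), the cutoff in (11) equals one and $\tau\rho_{j,t}=\Omega(\tau^\kappa)$. If also $r\le N$, the last two terms of (11) sum to at least $\Omega(\tau^\kappa)\,r/N$. In particular, $r$ does not decrease during this period.

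Over the stretching steps, $\prod_t(1+\xi_t\ell)\ge(1-o(1))/h$. Hence $r\ge\epsilon^3/2$ at time $jN+I+2$. The radius then reaches $N$ within a further $O(N\tau^{-\kappa}\log N)=o(\tau)$ steps. After that the last term of (11) vanishes, so $r$ stays at least $N$. For $0\le j\le J$, we conclude that

$$q_j=0\ \text{ for }t\le jN,\qquad q_j=1\ \text{ for }t\ge(j+1)N.\tag{12}$$

*Step 4: the clock.* Let $t=t_0$. The $w$-derivative of the $j$-th bracket in $B$ is

$$\frac1N\Big[\psi'\big(\tfrac wN-j+2\big)q_j+\psi'\big(\tfrac wN-j-2\big)(1-q_j)\Big].$$

The first $\psi'$ is nonzero only if $w<(j-1)N$. In that case $j\ge0$ and $q_j=0$. The second is nonzero only if $w>(j+2)N$. In that case $j\le J$ and $q_j=1$. Both statements follow from (12) and the conventions for $q_j$. Thus $\partial_wB=-2$. Also $\partial_wP=\epsilon(w-t)$.

The $j$-th summand of $H_i$ contributes to the motion of $w$ only if $y_j\ne0$ and $2<|w/N-j|<3$. This requires $2N\le t-jN\le3N$. By (10), the total contribution is $O(\tau e^{-2N/\tau})=O(1/\tau)$.

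Write $\hat w(t)=w(t)-t$ and $\hat s(t)=s(t)+t-N$. Then $(s+w)/N=1+\hat s/N+o(1)$, and the update (2) gives

$$\hat s(t+1)=\Big(1-\frac1N\Big)\hat s(t)+o(1),\qquad \hat w(t+1)=(1-\epsilon)\hat w(t)-\frac{\hat s(t)}N+o(1).$$

The error terms are uniform in $t$. It follows that

$$|\hat s(t+1)|\le\frac{\epsilon N}{20}-\frac\epsilon{20}+o(1),\qquad |\hat w(t+1)|\le\frac1{10}-\frac\epsilon{20}+o(1).$$

For large $n$, this proves (9) at time $t_0+1$. ∎

**Theorem 2.** *Fix $\gamma\beta\in(0,1]$ and $1/2<v<\min\{u,1\}$. For all large $n$ and all $u\tau^*\le\tau\le e^{\sqrt{\log n}}$, there is an admissible instance with $\beta/\mu=O(\tau\log\tau)$ and*

$$\Delta_0=\Theta\big(n^{-2(1-v)}\sigma^2/\mu\big)$$

*such that, with probability at least $1-e^{-\sqrt n}$, ErasureHead satisfies $f(x_T)-f^*=\Omega(\Delta_0)$ for all $T\le e^{\sqrt n}$.*

*Proof.* Take the instance (8). By Lemma 4, $\Delta_0=\Theta(N)$ and $\sigma^2/\mu=\Theta(Nn^{2(1-v)})$. On the event of Lemma 5 we have $s+w\ge N/2$ throughout, and so $f(x_T)-f^*\ge N/8$. ∎

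We can now state the two bounds together. Let $\mathcal E_n$ be the supremum of $\mu\Delta_T/\sigma^2$ over all $T\ge n$ and all admissible instances, in any dimension, with $\beta/\mu\le\sqrt n$ and $\Delta_0\le\sigma^2/\mu$. These restrictions make the transient term negligible, so that $\mathcal E_n$ measures the noise floor.

**Theorem 3.** *Fix $\gamma\beta\in(0,1]$ and $u>0$, and let $\tau=u\tau^*$. Then*

$$\mathcal E_n=\begin{cases}\Theta(1/n),&u<1/2,\\ n^{-2(1-u)+o(1)},&1/2\le u\le1,\\ n^{-o(1)},&u\ge1.\end{cases}$$

*Proof.* For $u<1$, the upper bounds follow from Theorem 1 with $v$ arbitrarily close to $u$, since $(1-\lambda)^T\le e^{-\Omega(\sqrt n)}$. For $u\ge1$, inequality (3) with $R_t\le\sigma^2$ gives $\mathcal E_n=O(1)$.

For $u>1/2$, the lower bounds follow from Theorem 2 with $T=n$ and $v$ arbitrarily close to $\min\{u,1\}$. For $u\le1/2$, take

$$F_i(x)=\frac\beta2\|x\|^2-\sigma\Big\langle x,e_i-\frac{\mathbf 1}m\Big\rangle$$

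on $\mathbb R^m$, with $x_0=0$ and $\mu=\beta$. Then $x_{t+1}=(1-\gamma\beta a_t)x_t+\frac{\gamma\sigma}m(\mathbf 1_{S_t}-a_t\mathbf 1)$, so

$$\|x_{t+1}\|+\|x_t\|\ge\gamma\sigma\sqrt{a_t(1-a_t)/m}.$$

Lemma 1 now gives $\Delta_t+\Delta_{t+1}=\Omega(\sigma^2/(\mu n))$. ∎

## 5 Conclusion

We have determined how the worst-case noise floor of ErasureHead depends on the memory of the stragglers. The $1/n$ floor survives, with no reduction in step-size, up to memory $(\frac12-o(1))\tau^*$. Its exponent then falls linearly and reaches zero at $\tau^*$. For longer memory, a smaller step-size restores the floor.

These results are asymptotic in $n$, with $c$ and $\delta$ fixed. The lower bound concerns the update (2) over $e^{\sqrt n}$ iterations, and it uses a nonconvex objective of exponential dimension. We do not know whether the same threshold holds in polynomial dimension, or how closely practical objectives approach it. Another open direction is the case of runtimes that are correlated across workers as well as across time.

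## References

[1] H. Wang, Z. Charles, D. Papailiopoulos. ErasureHead: Distributed gradient descent without delays using approximate gradient coding. arXiv:1901.09671, 2019.

[2] R. Tandon, Q. Lei, A. G. Dimakis, N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. ICML, 2017.

[3] Z. Charles, D. Papailiopoulos, J. Ellenberg. Approximate gradient coding via sparse random graphs. arXiv preprint, 2017.

[4] N. Raviv, I. Tamo, R. Tandon, A. G. Dimakis. Gradient coding from cyclic MDS codes and expander graphs. ICML, 2018.

[5] C.-S. Yang, R. Pedarsani, A. S. Avestimehr. Timely coded computing. ISIT, 2019.

[6] M. N. Krishnan, M. R. Ebrahimi, A. Khisti. Sequential gradient coding for straggler mitigation. ICLR, 2023. arXiv:2211.13802.

[7] R. Bitar, M. Wootters, S. El Rouayheb. Stochastic gradient coding for straggler mitigation in distributed learning. arXiv:1905.05383, 2019.

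[8] M. Glasgow, M. Wootters. Approximate gradient coding with optimal decoding. IEEE JSAIT, 2021. arXiv:2006.09638.

[9] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023. arXiv:2302.14428.

[10] A. Kar, S. Chandak, R. Singh, E. Moulines, S. Bhatnagar, N. Bambos. High-probability bounds for SGD under the Polyak-Łojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.

[11] D. Sarkar, A. Chakrabartty, V. Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316, 2026.

[12] T.-K. Huynh, M. Egan, G. Neglia, J.-M. Gorce. Streaming federated learning with Markovian data. NeurIPS, 2025. arXiv:2503.18807.

[13] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[14] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.

[15] Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. COLT, 2023.

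[16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[17] N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020. arXiv:2010.13639.

[18] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[19] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

[20] E. M. Stoudenmire, D. J. Schwab. Supervised learning with tensor networks. NeurIPS, 2016.

[21] L. Szilard. Über die Entropieverminderung in einem thermodynamischen System bei Eingriffen intelligenter Wesen. Zeitschrift für Physik, 1929.
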